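# Non-Interactive Shuffling with a Fresh Permutation in Every Time Step, from One-Way Functions and an Honest Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-interactive shuffler lets $n$ clients, after a one-time trusted setup, each send one message per time step to an untrusted server, which recovers their inputs in shuffled order. Non-interactive anonymous routers, including the differentially oblivious ones, do this by reusing a single permutation. Each client's reports are then linkable, and the privacy bound of Zhou and Shi for time-series aggregation grows exponentially with the number of steps.

We construct a non-interactive shuffler that reveals only the multiset of each step's inputs, for any polynomial number of steps not fixed in advance. Its only computational assumption is that one-way functions exist, which is also necessary. The server may collude with a statically chosen $\beta$ fraction of the clients, for any constant $\beta<1/2$. Under learning with errors, any constant $\beta<1$ is allowed. All clients must take part in every step. For $\ell$-bit inputs and security parameter $\lambda$, a client's key length and work per step are $\ell\cdot\mathrm{poly}(\lambda)$, independent of $n$, and the server's work is $n\ell\cdot\mathrm{poly}(\lambda)$. As an application, any one-round shuffle-model mechanism that tolerates these corruptions can be run in every step, and its computational privacy loss obeys the usual composition theorems.

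## 1 Introduction

In the shuffle model of differential privacy (DP) [8, 13], clients send randomized reports through a shuffler, and the server sees only their multiset. This often gives far better accuracy than local differential privacy (LDP), but someone has to implement the shuffler. For repeated data collection, the most attractive implementation is *non-interactive*: keys are distributed once, and from then on each client sends one short message per time step directly to the server.

Shi and Wu [31] built such a shuffler from bilinear groups, with quadratic server time. That cost was one motivation for *differentially oblivious* (DO) shufflers [11, 24], which gain efficiency by allowing a differentially private leakage about the permutation. Zhou and Shi [33] showed that DO shufflers support optimal privacy amplification and certain multi-message mechanisms.

For time-series data, Zhou and Shi identify a choice between two options [33, Section 3.3]. One can run a new shuffle in each of the $T$ steps, or set up a non-interactive shuffler once and reuse its permutation. For an $\epsilon_0$-LDP randomizer, their bound for the second option contains a factor $e^{T\epsilon_0/2}$.

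This rapid loss occurs even if the reused permutation is perfectly hidden. Consider binary randomized response with constant $\epsilon_0$. If one client always holds 1 and the others always hold 0, then after $O(\log n)$ steps some output position shows a majority of ones with high probability. If everyone holds 0, then with high probability no position does. A fixed permutation gives each client a pseudonym, and a long time series under one pseudonym is not private. We therefore ask:

> *Can a single setup provide a fresh, fully anonymous shuffle in every time step, with one short message per client and quasi-linear server time?*

Dining cryptographers networks [12] give fresh shuffles from symmetric keys, but each client sends $\Omega(n)$ bits per step. Multi-input functional encryption [23] offers a generic approach, but it relies on obfuscation.

### 1.1 Our Results and Contributions

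With an honest majority, one-way functions suffice. We call the primitive a *fresh shuffler* (Definition 4).

**Theorem 1** (Fresh shuffler)**.** *Assume one-way functions exist, and fix a constant $\beta<1/2$. There is a fresh shuffler, with a one-time trusted setup, for $n$ clients with $\ell$-bit inputs that is secure against the server and $\beta n$ statically corrupted clients. Except with negligible probability, each client's key length, message length and time per step are $\ell\cdot\mathrm{poly}(\lambda)$. The server's time per step is $n\ell\cdot\mathrm{poly}(\lambda)$. The polynomials do not depend on $n$, $\ell$ or the number of steps.*

*If two-party additive homomorphic secret sharing (HSS) for circuits also exists, the same holds for every constant $\beta<1$.*

Such HSS is known from learning with errors (LWE) with subexponential modulus-to-noise ratio [18]. One-way functions are necessary (Proposition 14).

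The shuffler has two ingredients. First, a garbled random switching network remains secure when corrupted clients know both labels of their input wires. The adversary can trace the corrupted clients' messages through the network, but the honest messages still mix. This would suffice if a trusted party published a new garbled network in every step. Second, the clients can play the role of that party without communicating with one another.

**Theorem 2** (Non-interactive emulation of a trusted party; see Theorem 12)**.** *Under the assumptions and corruption model of Theorem 1, a secret $z$ and a circuit $f$ can be set up once so that, in each step $\tau$, one message per client reveals $f(z,\tau)$ and nothing else about $z$. The total cost is polynomial in $\lambda$ and $|f|$.*

The usual symmetric-key tool for such a task is pseudorandom secret sharing [15]. Its cost is exponential in the size of the committee, and a committee of logarithmic size is fully corrupted with noticeable probability. We get around this by emulating each committee member, including its pseudorandom function evaluations, with another committee.

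**Applications to time-series data aggregation.** The shuffler leaks nothing beyond the multisets, so no mechanism-specific analysis is needed.

**Theorem 3** (Time-series aggregation; see Corollary 15)**.** *In the setting of Theorem 1, take any one-round shuffle-model mechanism, with one or many messages per client, that is $(\epsilon,\delta)$-DP against $\beta n$ corruptions. It can be run for $T\le 1/\epsilon^2$ steps after one setup, with computational user-level privacy $\big(O(\epsilon\sqrt{T\log(2/\delta)}),\ (T+1)\delta+\mathrm{negl}(\lambda)\big)$.*

For the randomized response example, at constant privacy loss and inverse-polynomial $\delta$, this raises the number of supported steps from $O(\log n)$ to $\Omega(n/\log^2 n)$.

**Scope.** The result is asymptotic, and its polynomials in $\lambda$ are large. Unlike [31], it requires a constant fraction of honest clients. Corrupted clients can spoil the output, although they cannot break privacy. Dropouts are not tolerated, which is inherent for exact one-message shuffling: a server able to decode both with and without a client's message would learn that client's input.

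## 2 Preliminaries and Definitions

Standard DP notions are recalled in Appendix A. The quantities $n$, $\ell$ and $T$ are bounded by arbitrary polynomials in $\lambda$, and $\mathrm{poly}(\lambda)$ denotes a polynomial independent of them. A step number $\tau$ is written with $\lambda$ bits.

Adversaries are non-uniform probabilistic polynomial-time (PPT) algorithms, and $\approx$ denotes computational indistinguishability. Negligible bounds are uniform over the polynomial-size objects being quantified over. We write $F(K;\cdot)$ for a pseudorandom function (PRF) with a $\lambda$-bit key and whatever input and output lengths the context requires. PRFs follow from one-way functions [22, 25].

### 2.1 Fresh Shufflers and Emulation Schemes

**Definition 4** (Fresh shuffler)**.** *A fresh shuffler consists of a PPT algorithm $\mathsf{Setup}(1^\lambda,n,\ell)\to(\mathsf{pp},\mathsf{ek}_1,\dots,\mathsf{ek}_n)$ and deterministic polynomial-time algorithms $\mathsf{Enc}(\mathsf{ek}_i,\tau,x)$ and $\mathsf{Dec}(\mathsf{pp},\tau,\mathsf{ct}_1,\dots,\mathsf{ct}_n)$ with the following properties.*

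1. *Correctness. For every polynomial $T$, except with negligible probability over $\mathsf{Setup}$, the following holds for all $\tau\le T$ and $x_1,\dots,x_n\in\{0,1\}^\ell$. On $\mathsf{ct}_i=\mathsf{Enc}(\mathsf{ek}_i,\tau,x_i)$, the algorithm $\mathsf{Dec}$ outputs the multiset $\{x_1,\dots,x_n\}$.*
2. *Security against $t$ corruptions. The adversary picks $\mathcal C\subseteq[n]$ with $|\mathcal C|\le t$, and then receives $\mathsf{pp}$ and $(\mathsf{ek}_i)_{i\in\mathcal C}$. For $\tau=1,2,\dots$, it chooses $(x_{i,\tau})_{i\notin\mathcal C}$ based on its view so far, and receives their encryptions for step $\tau$. There is a stateful PPT simulator that produces an indistinguishable view given only $\mathcal C$ and, in each step, the multiset $\{x_{i,\tau}:i\notin\mathcal C\}$.*

Honest clients receive nothing after the setup, so this definition covers malicious behavior by the server and the corrupted clients.

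Next, a *program* is a public circuit $f(z,\tau)$. It describes a party that holds a secret $z$ and announces $f(z,\tau)$ in step $\tau$. We want to replace this party by several parties of the same kind, which we call *seats*.

**Definition 5** (Emulation scheme)**.** *An emulation scheme has $q=\mathrm{poly}(\lambda)$ seats and an efficiently recognizable family of tolerated subsets of $[q]$, closed under taking subsets. In polynomial time it maps a program $f$ to programs $f_1,\dots,f_q$. It has a PPT algorithm $\mathsf{Share}(f,z)\to(z_1,\dots,z_q)$ and a polynomial-time algorithm $\mathsf{Rec}$. For all polynomial-size $f$, $z$ and $T$, we require:*

1. *Correctness. Except with negligible probability, $\mathsf{Rec}$ recovers $f(z,\tau)$ from the announcements $(f_i(z_i,\tau))_{i\in[q]}$ for every $\tau\le T$.*
2. *Privacy. A stateful PPT simulator, given $f$ and a tolerated set $B$, outputs shares for the seats in $B$. Then, for $\tau=1,\dots,T$ in turn, it receives $f(z,\tau)$ and outputs $q$ announcements. Its entire output is indistinguishable from the real shares of $B$ together with all the real announcements.*

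The simulator does not see future values of $f$. This will let us handle inputs that depend on earlier steps.

## 3 Emulating a Trusted Party without Interaction

### 3.1 Background on Garbled Circuits

We use Yao's garbling [32] in the multi-key form of Beaver, Micali and Rogaway [4] and Damgård and Ishai [16]. Let $\Gamma$ be a circuit in which each gate has two distinct input wires $a,b$, one output wire $c$, and a function $g_c:\{0,1\}^2\to\{0,1\}$. Fan-out is arbitrary, and the outputs of $\Gamma$ are gate outputs.

Fix $m\ge1$. For each wire $w$ and $j\in[m]$, sample a uniform
$$\rho_w^j=(\mu_w^j,k_{w,0}^j,k_{w,1}^j)\in\{0,1\}^{1+2\lambda}.$$
Write $\rho^j=(\rho^j_w)_w$ and $\mu_w=\bigoplus_j\mu_w^j$. The *label of color $e$* on wire $w$ is
$$L_w(e)=(e,k^1_{w,e},\dots,k^m_{w,e}),$$
and it encodes the bit $e\oplus\mu_w$. Each gate has a table with four rows,
$$
G_c(e,e')=L_c\big(\mu_c\oplus g_c(e\oplus\mu_a,\,e'\oplus\mu_b)\big)\oplus\bigoplus_{j=1}^m\Big(F(k^j_{a,e};c,e,e',0)\oplus F(k^j_{b,e'};c,e,e',1)\Big). \tag{1}
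$$
The garbled circuit $\widehat\Gamma$ consists of the tables and the bits $\mu_w$ of the output wires. Given one label per input wire, anyone can decrypt one row per gate and obtain the output.

We need a security statement that allows the adversary to hold *both* labels of some inputs. A *partial assignment* $x$ gives values to some input wires, called *closed*, and leaves the rest *open*. Extend this classification gate by gate. Let $g_c^x$ be $g_c$ with its closed inputs fixed to their values. If $g_c^x$ is constant, then $c$ is closed with that value. Otherwise $c$ is open.

Let $\mathsf{pat}(x)$ consist of the set of open wires and the functions $g_c^x$ for open gate outputs $c$. Let $\mathsf{out}(x)$ list the values of the closed output wires. A closed wire $w$ with value $x_w$ has *active color* $e_w=x_w\oplus\mu_w$ and *active label* $L_w(e_w)$.

**Lemma 6** (Garbling with open wires)**.** *Fix $\Gamma$, $x$ and $j^*\in[m]$. Let $\mathsf{aux}$ consist of $\rho^j$ for all $j\ne j^*$, the strings $\rho_w^{j^*}$ for the open input wires, and the active labels of the closed input wires. The distribution of $\mathsf{aux}$ does not depend on the values assigned by $x$. There is a PPT algorithm $\mathsf{GSim}$ such that, conditioned on any value of $\mathsf{aux}$,*
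$$\widehat\Gamma\approx\mathsf{GSim}(\Gamma,j^*,\mathsf{aux},\mathsf{pat}(x),\mathsf{out}(x)).$$

*Proof.* For each closed wire, the active color $e_w$, the active key $k^{j^*}_{w,e_w}$ and the inactive key $k^{j^*}_{w,1-e_w}$ are uniform. They are independent of each other, across wires, and of $(\rho^j)_{j\neq j^*}$. This proves the first claim.

Call a row *live* if it uses the active color on every closed input of its gate, and *dead* otherwise. If $c$ is closed, every live row of $G_c$ encrypts $L_c(e_c)$, because $g_c^x$ is constant. Hence the inactive key of $c$ appears in a plaintext only in dead rows of $G_c$.

Process the closed wires $w$ in topological order. At wire $w$, replace $F(k^{j^*}_{w,1-e_w};\cdot)$ by a random function. Each row that uses the inactive color of $w$ evaluates this function at its own point, so those rows become independent uniform strings.

To justify the replacement, note that if $w$ is a gate output, every dead row of $G_w$ uses the inactive color of an earlier wire and is already uniform. The inactive key of $w$ is therefore used only as a PRF key, and PRF security applies. After the last replacement, all dead rows are uniform.

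$\mathsf{GSim}$ samples this final distribution. It samples $\rho^{j^*}_w$ for the open non-input wires, and an active color and key for the closed non-input wires. It now knows the pads of all live rows. For closed $c$, the plaintext of a live row is $L_c(e_c)$. For open $c$, the plaintext is determined by $g_c^x$ and the randomness of the open wires. Dead rows are uniform. Finally, $\mu_w$ is known for an open output wire and equals $e_w\oplus x_w$ for a closed one. ∎

### 3.2 Three Emulation Schemes

The first scheme garbles the evaluation of a garbled circuit. As in the three-party protocol of [29], two parties garble from the same seed, so that neither can change the garbling alone.

**Lemma 7** (Three seats)**.** *If one-way functions exist, there is an emulation scheme with three seats that tolerates any one seat.*

*Proof.* We garble with $m=1$. The algorithm $\mathsf{Share}$ samples keys $R,R',P_1,P_2$. For every input wire $w$ carrying a bit $z_w$ of $z$, it also samples a bit $\mu_w$ and keys $K_{w,0},K_{w,1}$.

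These define a garbling of $f$ for each step $\tau$. An input wire $w$ of $z$ uses the randomness $(\mu_w,F(K_{w,0};\tau),F(K_{w,1};\tau))$. All other wires take their randomness from $F(R;\tau)$. Let $Y_\tau$ be the garbled circuit together with the labels encoding $\tau$, and let $W_\tau$ be the labels encoding $z$. Let $E$ be the evaluation circuit, so that $E(Y_\tau,W_\tau)=f(z,\tau)$.

- Seat $i\in\{1,2\}$ holds $R$, $P_i$ and all triples $(\mu_w,K_{w,0},K_{w,1})$. It announces $Y_\tau$ and, for every bit position $u$ of $Y_\tau$, the pad $F(P_i;\tau,u,Y_\tau[u])$.
- Seat 3 holds $R',P_1,P_2$ and all pairs $(e_w,K_{w,e_w})$, where $e_w=z_w\oplus\mu_w$. These determine $W_\tau$. It garbles $E$ with randomness $F(R';\tau)$, and announces $\widehat E$ and the labels of $\widehat E$ that encode $W_\tau$. Let $\Lambda_{u,v}$ be the label of $\widehat E$ encoding the bit $v$ at position $u$ of the first argument. For all $u,v$, seat 3 also announces
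$$D_{u,v}=\Lambda_{u,v}\oplus F(P_1;\tau,u,v)\oplus F(P_2;\tau,u,v).$$

$\mathsf{Rec}$ removes the pads from each $D_{u,Y_\tau[u]}$ and evaluates $\widehat E$. This gives $f(z,\tau)$.

Each single share is independent of $z$, so the simulator can sample it directly. It remains to simulate the announcements.

*Case $B=\{1\}$; the case $B=\{2\}$ is symmetric.* The share determines $Y_\tau$. Replace $F(R';\cdot)$ and $F(P_2;\cdot)$ by random functions. The strings $D_{u,1-Y_\tau[u]}$ and the pads announced by seat 2 become independent and uniform. Everything else is determined by these strings, the share, and a fresh garbling of $E$ with one label per input wire. Lemma 6, with no open wires, simulates that garbling from $f(z,\tau)$.

*Case $B=\{3\}$.* All announcements are determined by the share and $Y_\tau$. Replace $F(R;\cdot)$ and every $F(K_{w,1-e_w};\cdot)$ by random functions. Given the share, the garblings of $f$ in different steps are now independent. Each is a uniformly random garbling conditioned on the labels encoding $z$ being $W_\tau$. Lemma 6 simulates $Y_\tau$ from $W_\tau$ and $f(z,\tau)$.

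In both cases, a hybrid argument over $\tau$ finishes the proof. ∎

The second scheme combines replicated PRF keys [15] with the fact that (1) has degree three [16].

**Lemma 8** (Logarithmically many seats)**.** *Let $d=\lceil\log_2\lambda\rceil$. If one-way functions exist, there is an emulation scheme with $3d+1$ seats that tolerates any $d$ seats.*

*Proof.* Index the parts of the garbling randomness by the $d$-element subsets $J\subseteq[3d+1]$. Thus $m\le 2^{3d+1}=O(\lambda^3)$. The algorithm $\mathsf{Share}$ picks a uniform additive sharing $z=\bigoplus_J z^J$ and a key $R^J$ for each $J$. It gives the *piece* $(z^J,R^J)$ to every seat outside $J$. Each pair of seats $\{i,i'\}$ also receives a key $P_{\{i,i'\}}$.

In step $\tau$, let $Y_\tau$ consist of the garbling of $f$ with $\rho^J=F(R^J;\tau)$ and the labels encoding $(z,\tau)$. We claim that each bit of $Y_\tau$ is an XOR of polynomially many terms, each efficiently computable from $\tau$ and at most three pieces.

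Each pad in (1) depends on one piece. The color $e''$ of an encrypted label or an input label is a polynomial of degree at most two in the bits $\mu_w^J$ and $z_w^J$. The keys in that label are
$$k^J_{w,e''}=k^J_{w,0}\oplus e''\cdot(k^J_{w,0}\oplus k^J_{w,1}),$$
which brings in one more piece. The output masks are linear. This proves the claim.

Three sets $J$ cover at most $3d$ seats, so any three pieces are held together by some seat. Assign each term to the first such seat. Seat $i$ XORs its terms for each bit of $Y_\tau$, and announces the resulting string masked by $\bigoplus_{i'\ne i}F(P_{\{i,i'\}};\tau)$. The announcements XOR to $Y_\tau$, which $\mathsf{Rec}$ evaluates.

For privacy we may assume $|B|=d$, and we put $J^*=B$. No seat in $B$ holds the piece $J^*$. The other pieces and the pairwise keys are independent of $z$, and the simulator samples them.

Replace the PRFs keyed by $R^{J^*}$ and by pairs of seats outside $B$ with random functions. The announcements of the seats outside $B$ are then uniform subject to all announcements XORing to $Y_\tau$. Also, $\rho^{J^*}$ is fresh in each step. Lemma 6, with $j^*=J^*$ and no open wires, simulates $Y_\tau$ from $f(z,\tau)$, one step at a time. ∎

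The third scheme is needed only for $\beta\ge1/2$. A *two-party additive HSS for circuits* splits $z$, given a bound on circuit size, into shares $z_1,z_2$. Each share alone computationally hides $z$. A deterministic polynomial-time algorithm satisfies
$$\mathsf{Eval}(1,z_1,g)\oplus\mathsf{Eval}(2,z_2,g)=g(z)$$
for each circuit $g$ within the bound, except with negligible probability.

**Lemma 9** (Two seats)**.** *Given such an HSS, there is an emulation scheme with two seats that tolerates either seat.*

*Proof.* Seat $i$ announces $\mathsf{Eval}(i,z_i,f(\cdot,\tau))$. For $B=\{i\}$, the simulator samples $z_i$ as a share of the zero string and computes seat $i$'s announcement $y_\tau$ from it. The other announcement is $y_\tau\oplus f(z,\tau)$. Indistinguishability follows from the correctness and hiding of the HSS. ∎

### 3.3 Reducing the Failure Probability

Let $\phi(p)$ be the probability that a set is not tolerated when it contains each seat independently with probability $p$. This *failure function* is nondecreasing. We reduce it by recursive player emulation, in the manner of [14, 26].

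**Definition 10** (Composition)**.** *The composition of an outer and an inner emulation scheme applies the outer scheme to $(f,z)$, and then applies the inner scheme independently to each resulting pair $(f_i,z_i)$. Given a set $B$ of inner seats, outer seat $i$ is lost if the part of $B$ emulating it is not tolerated by the inner scheme. The set $B$ is tolerated if the outer scheme tolerates the set of lost seats.*

**Lemma 11.** *The composition is an emulation scheme with failure function $\phi_{\rm outer}\circ\phi_{\rm inner}$.*

*Proof.* Efficiency and correctness are immediate. Under a random $B$, the outer seats are lost independently with probability $\phi_{\rm inner}(p)$, which gives the failure function.

For privacy, condition on the outer shares. For each seat $i$ that is not lost, in turn, replace its inner shares in $B$ and its inner announcements by the inner simulator, fed with $f_i(z_i,\tau)$. The resulting view can be generated step by step from the shares of the lost seats and the outer announcements. Replace those by the outer simulator. ∎

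**Theorem 12** (Emulation with negligible failure)**.** *Assume one-way functions exist. For every constant $\beta<1/2$, there is an emulation scheme with $\phi(\beta)=\lambda^{-\Omega(\log\lambda)}$. With two-party additive HSS for circuits, the same holds for every constant $\beta<1$.*

*Proof.* Lemma 7 has failure function $3p^2-2p^3$. This function is continuous and is smaller than $p$ on $(0,1/2)$, so its iterates from $\beta<1/2$ tend to zero. A constant number of compositions therefore gives a scheme with $\phi(\beta)\le1/16$. With HSS, we iterate Lemma 9 instead, whose failure function is $p^2$.

The failure function of Lemma 8 is at most
$$\binom{3d+1}{d+1}p^{d+1}\le(8p)^{d+1}.$$
Using Lemma 8 as an outer scheme reduces the failure probability to $2^{-(d+1)}$. Using it once more gives
$$\big(8\cdot2^{-(d+1)}\big)^{d+1}=2^{-(d-2)(d+1)}.$$
The number of compositions is constant, so all costs remain polynomial. ∎

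## 4 The Fresh Shuffler

### 4.1 Mixing When the Corrupted Paths Are Known

Let $\gamma=1-\beta$ and $r=\lceil16\lambda/\gamma\rceil$. Choose $N=2^\nu$ with $2n\le N<4n$. The *positions* are the elements of $\mathbb F_2^\nu$. Each client owns between two and four of them. It places a *real token* on one of its positions and *dummy tokens* on the others.

We use the swap-or-not network of Hoang, Morris and Rogaway [27]. Sample independent uniform nonzero shifts $\Delta=(\Delta_1,\dots,\Delta_r)$. Layer $j$ has one switch for each pair $\{u,u+\Delta_j\}$. The switch exchanges its two tokens if its *control bit* is 1. All control bits are independent and uniform.

Fix a corrupted set of size at most $\beta n$, and let $h\ge\gamma n$ be the number of honest clients. Let $Z$ record the paths of all tokens of the corrupted clients. Let $X$ list the final positions of the $h$ honest real tokens. Given $Z$, let $U$ be a uniform list of $h$ distinct positions that avoid the final positions in $Z$. Write $\eta(\Delta)$ for the statistical distance between $(Z,X)$ and $(Z,U)$ given $\Delta$.

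**Lemma 13** (Mixing)**.** $\mathbf E_\Delta[\eta(\Delta)]\le n^{3/2}e^{-\lambda}$.

*Proof.* We follow the potential argument of [27]. The dummy tokens make it work for every real token, including the last ones.

Fix $i\le h$. Call a token *tracked* if it belongs to a corrupted client or is one of the first $i-1$ honest real tokens. A position is *free* after a layer if no tracked token occupies it. The number $V$ of free positions is the same after every layer. Since the honest dummy tokens are untracked, $V\ge h$.

Condition on $\Delta$ and the tracked paths. This fixes the control bits of the switches on those paths, and leaves the other control bits independent and uniform. Let $p_j$ be the conditional distribution of the position of the $i$-th honest real token after layer $j$. Put
$$\Psi_j=\sum_{u\text{ free after layer }j}\big(p_j(u)-1/V\big)^2,$$
so that $\Psi_0\le1$.

A switch with one free input moves its probability mass to its free output, which leaves $\Psi$ unchanged. A switch with two free inputs $u,v$ averages their masses, which decreases $\Psi$ by $(p_j(u)-p_j(v))^2/2$. In particular, $p_j$ depends only on the shifts and tracked paths through layer $j$, so it is independent of $\Delta_{j+1}$.

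Each pair of positions is matched in layer $j+1$ with probability $1/(N-1)$. Summing over unordered pairs of free positions gives $\sum_{\{u,v\}}(p_j(u)-p_j(v))^2=V\Psi_j$. Therefore
$$\mathbf E[\Psi_{j+1}]=\Big(1-\frac{V}{2(N-1)}\Big)\mathbf E[\Psi_j]\le(1-\gamma/8)\,\mathbf E[\Psi_j],$$
and $\mathbf E[\Psi_r]\le e^{-2\lambda}$. By Cauchy–Schwarz and Jensen's inequality, the expected distance from $p_r$ to the uniform distribution on the free positions is at most $\frac12\sqrt N e^{-\lambda}\le\sqrt n\,e^{-\lambda}$.

By convexity, this bound also holds when we condition only on $\Delta$, $Z$ and $X_1,\dots,X_{i-1}$, since these determine the final free set. Summing over $i$ with the chain rule for statistical distance proves the lemma. ∎

### 4.2 Construction and Security

Let $\Gamma$ be the circuit that runs this network on tokens of $\ell+1$ bits. Its inputs are $\ell+1$ *data wires* per position and one *control wire* per switch. A switch with control bit $s$ maps each pair of data bits $(a,b)$ to
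$$\big((a\wedge\neg s)\oplus(b\wedge s),\ \ (a\wedge s)\oplus(b\wedge\neg s)\big), \tag{2}$$
using six gates. So $\Gamma$ has $O(n\ell r)$ gates. We garble it with $m=1$.

**Setup.** Sample $\Delta$, a key $K_w$ for every wire, and a further key $S_w$ for every control wire. In step $\tau$, wire $w$ uses the garbling randomness $F(K_w;\tau)$, and control wire $w$ carries the bit $F(S_w;\tau)$. Define the following programs, each of size $\mathrm{poly}(\lambda)$.

- For each gate with wires $a,b,c$, the secret is $(K_a,K_b,K_c)$. The program announces the table $G_c$ for step $\tau$, together with $\mu_c$ if $c$ is an output wire.
- For each control wire $w$, the secret is $(K_w,S_w)$. The program announces the label encoding that wire's bit in step $\tau$.

Emulate every program independently using Theorem 12. Assign each seat to an independent, uniformly random client. The key $\mathsf{ek}_i$ contains the programs and shares of client $i$'s seats, and the keys $K_w$ of its data input wires. The public parameters contain $\Delta$ and the seat assignment.

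**Enc.** On input $x$ in step $\tau$, the client sends the labels encoding $(1,x)$ for its real token and $0^{\ell+1}$ for its dummy tokens. It also sends the step-$\tau$ announcements of its seats.

**Dec.** Reconstruct the announcements of all programs and evaluate the garbled circuit. Output the multiset of the strings $x$ for which $(1,x)$ is an output token.

*Proof of Theorem 1.* Correctness follows from that of the emulation and the garbling, by a union bound over the programs. There are $n\ell\cdot\mathrm{poly}(\lambda)$ seats, each costing $\mathrm{poly}(\lambda)$. By a Chernoff bound, every client holds at most $\ell\cdot\mathrm{poly}(\lambda)$ seats, except with negligible probability. This gives the efficiency claims.

For security, fix the corrupted set $\mathcal C$ and a polynomial bound $T$ on the number of steps the adversary requests. Each seat belongs to a corrupted client independently with probability at most $\beta$. By Theorem 12 and a union bound, the corrupted seats of every program form a tolerated set, except with negligible probability. Fix a seat assignment with this property. We modify the real experiment in four stages.

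*Hybrid 1.* For each program in turn, replace its corrupted shares and its seats' announcements by the simulator of Definition 5, fed with the program's true outputs.

To justify one replacement, fix all the keys $K_w,S_w$. The program's outputs do not depend on the clients' inputs. A reduction can therefore receive the whole real or simulated $T$-step transcript and release it to the adversary one step at a time.

The view through any step is now efficiently generated from the public parameters, the keys $K_w$ of the corrupted data input wires, and the following objects for the steps so far: the garbled circuit, the labels of the control bits, and the labels of the honest data bits.

*Hybrid 2.* Replace $F(S_w;\cdot)$ by a random function for every control wire. Do the same for $F(K_w;\cdot)$ for every wire except the corrupted data input wires. In Hybrid 1 these keys are used only as PRF keys, so the change is indistinguishable. Each step now has fresh hidden randomness, which can be sampled after the adversary chooses that step's inputs.

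*Hybrid 3.* In each step, let $x$ be the partial assignment that leaves the corrupted data input wires open and gives every other input wire its true value. One step at a time, replace the garbled circuit by the output of $\mathsf{GSim}$. This is justified by Lemma 6 after conditioning on the history, the control bits and $\mathsf{aux}$. Here $\mathsf{aux}$ consists of the known randomness of the open inputs and of uniformly random active labels.

We now identify what $\mathsf{GSim}$ receives. In (2) the control wire is closed. Of the two AND gates feeding an XOR gate, one is therefore closed with value 0, and the other copies its data input. So each switch output copies exactly one switch input, and is open exactly when that input is open. Every open gate has the identity as its restricted function.

By induction over the layers, the open wires are exactly those that carry tokens of corrupted clients. Hence $\mathsf{pat}(x)$ is determined by $\Delta$ and $Z$. Moreover, $\mathsf{out}(x)$ shows $(1,x_{i,\tau})$ at the final position of each honest real token, and zeros at all other positions not occupied by corrupted tokens.

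*Hybrid 4.* In each step, place the honest real tokens at the positions $U$ instead of $X$. The control bits affect Hybrid 3 only through $(Z,X)$. Given $\Delta$, they are independent of the history and of the current inputs. The statistical distance between Hybrids 3 and 4 is thus at most
$$T\cdot\mathbf E[\eta(\Delta)]\le Tn^{3/2}e^{-\lambda}$$
by Lemma 13.

The distribution of $U$ is invariant under reordering its entries. Hybrid 4 can therefore be generated efficiently, step by step, from the multisets of honest inputs alone. This is the required simulator. ∎

**Proposition 14** (One-way functions are necessary)**.** *A fresh shuffler with $n=2$, $\ell=1$ and $t=0$ implies one-way functions.*

*Proof.* Use the coins of $\mathsf{Setup}$ as a secret key, and let $T$ be twice their length. Encrypt $b\in\{0,1\}^T$ as the clients' ciphertexts for the inputs $(b_\tau,1-b_\tau)$, for $\tau\le T$. Every multiset is $\{0,1\}$, so this hides $b$. The key holder recovers $b_\tau$ by decoding client 1's ciphertext together with an encryption of 0 for client 2. Private-key encryption of messages twice as long as the key implies one-way functions [28]. ∎

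### 4.3 Application: Private Time-Series Aggregation

Suppose that in step $\tau$ each client applies a randomizer $\mathcal R_\tau$, with fresh coins, to its current data. The randomizer outputs $M$ messages of $\ell$ bits, where $M$ is polynomial in $\lambda$. Each client acts as $M$ clients of the fresh shuffler, which leaves the corrupted fraction unchanged.

**Corollary 15** (Privacy over $T$ steps)**.** *Work in the setting of Theorem 1, with $t\le\beta n$. Suppose that for every $\tau\le T$ and every honest set of size at least $n-t$, the multiset of honest messages under $\mathcal R_\tau$ is $(\epsilon,\delta)$-DP. Then for every $\delta'\in(0,1)$, the $T$-step protocol is computationally*
$$\big(\epsilon',\ T\delta+\delta'+(1+e^{\epsilon'})\,\mathrm{negl}(\lambda)\big)\text{-DP}$$
*at user level against $t$ corruptions, where $\epsilon'=\epsilon\sqrt{2T\ln(1/\delta')}+T\epsilon(e^\epsilon-1)$.*

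*Proof.* By advanced composition, the sequence of honest multisets is $(\epsilon',T\delta+\delta')$-DP at user level. The simulated view is a post-processing of that sequence. On each of two neighboring inputs, replacing the simulated view by the real one changes the adversary's acceptance probability by a negligible amount. ∎

Theorem 3 follows by taking $\delta'=\delta$ and $T\epsilon^2\le1$.

**Comparison with a reused permutation.** Let each $\mathcal R_\tau$ be $\epsilon_0$-LDP with $\epsilon_0\le\ln\frac{n-t}{16\ln(2/\delta)}$. Feldman, McMillan and Talwar [20] show that one step is then $(\epsilon,\delta)$-DP with
$$\epsilon=O\Big((1-e^{-\epsilon_0})e^{\epsilon_0/2}\sqrt{\log(1/\delta)/(n-t)}\Big).$$
When $T\epsilon^2\le1$ and $\delta\le 1/2$, Corollary 15 gives
$$\epsilon'=O\left(\frac{(1-e^{-\epsilon_0})\,e^{\epsilon_0/2}\,\sqrt T\,\log(1/\delta)}{\sqrt{n-t}}\right).$$
The bound in [33, Corollary 9] grows as $e^{T\epsilon_0/2}$, and it also includes the DO shuffler's own privacy loss. Both protocols use one setup and one transmission per client per step.

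## 5 Related Work

**Non-interactive shufflers.** After Shi and Wu [31], Bünz et al. [11] obtained subquadratic server time with DO security. Fernando et al. [21] reached quasi-linear time using a network of obfuscated programs, and Bunn et al. [10] reached near-linear time from rate-1 oblivious transfer. These works study routing to designated receivers and allow larger coalitions than we do. All of them fix the permutation during setup.

Das and Park [17] also point out the drawback of a fixed permutation, and obtain fresh permutations using homomorphic encryption. As we understand their protocol, the clients take part in decrypting the server's result. Programmable distributed point functions [9] give short private writes from one-way functions, with a helper that expands fresh offline keys for each use. Our security notion is a reusable form of non-interactive secure computation [5], specialized to the shuffle.

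**Interactive single-server shufflers.** Bell et al. [6] use a constant number of rounds and linear communication per client. Balle, Bell and Gascón [2] reduce the communication to $\tilde O(\sqrt n)$. Movahedi et al. [30] and Alon et al. [1] achieve polylogarithmic cost with a logarithmic or polylogarithmic number of rounds. The idea of distributing the gates of a shuffling network among committees appears in [30]. Interaction allows such protocols to handle dropouts.

**Reusable secure computation.** Guarantees like that of Theorem 12 are known from public-key assumptions, through HSS [18] and reusable two-round computation [3, 7]. Our emulation uses the known tools credited in Section 3. Its contribution is to combine them so that one-way functions give polynomial cost and negligible failure against a constant fraction of corruptions.

## 6 Conclusion

Given one-way functions, a trusted setup, and static corruption of a constant fraction of clients below one half, one setup supports a fresh and fully anonymous shuffle in every time step at quasi-linear total cost. In this setting, non-interactive time-series aggregation needs neither a reused permutation nor a relaxation to differential obliviousness.

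It remains open whether one-way functions suffice for a dishonest majority, and whether the same efficiency is possible with adaptive corruptions. A concretely efficient construction would also be valuable.

## A Preliminaries on Differential Privacy

A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if
$$\Pr[\mathcal M(\mathbf x)\in S]\le e^\epsilon\Pr[\mathcal M(\mathbf x')\in S]+\delta$$
for all events $S$ and all neighboring inputs $\mathbf x,\mathbf x'$. At *user level*, neighboring inputs may differ in the entire time series of one honest client.

Following [33], a protocol is *computationally* $(\epsilon,\delta)$-DP against $t$ corruptions if the same inequality holds for the acceptance probability of every non-uniform PPT adversary that controls the server and at most $t$ clients.

The advanced composition theorem [19] states that $T$ mechanisms with independent coins, each $(\epsilon,\delta)$-DP, are jointly $\big(\epsilon\sqrt{2T\ln(1/\delta')}+T\epsilon(e^\epsilon-1),\ T\delta+\delta'\big)$-DP for every $\delta'\in(0,1)$.
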